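# Solving MDPs with LTLf+ Objectives over a Fixed Alphabet: Automata and Strategies of Size $2^{2^{\Theta(n/\log n)}}$

Claude

*Autonomous unpublished manuscript*

## Abstract

An MDP with an LTLf+ objective of length $n$ can be solved through a good-for-MDPs (GFM) Büchi automaton with $2^{2^{O(n)}}$ states. We show that, for every fixed set of atomic propositions, $2^{2^{O(n/\log n)}}$ states suffice. Here length means the size of the syntax tree, in the usual syntax without a primitive biconditional. More generally, with $1\le a\le n$ propositions, the worst-case number of states is $2^{2^{\Theta(n\log(a+1)/\log n)}}$, and so is the worst-case memory of an optimal strategy. The automaton can be built within the same bound. The argument also gives these tight bounds for translating LTLf to DFAs and LTL to deterministic parity automata. When each finite-trace component has a bounded number of innermost temporal operators, our automata are singly exponential.

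## 1 Introduction

Linear temporal logic (LTL) [Pnueli, 1977] and its finite-trace variant LTLf [De Giacomo and Vardi, 2013] are standard languages for temporally extended goals. The logic LTLf+ [Aminof et al., 2025] connects the two. It evaluates LTLf formulas on the prefixes of an infinite trace, so that deterministic finite automata (DFAs) can be used for all properties expressible in LTL. Its counterpart PPLTL+ does the same with pure-past formulas.

De Giacomo et al. [2025] brought these logics to Markov decision processes (MDPs). Working over a fixed set of propositions, they translate an LTLf+ formula of length $n$ into a *good-for-MDPs* (GFM) Büchi automaton [Hahn et al., 2020] with $2^{2^{O(n)}}$ states, and extract an optimal strategy from its product with the MDP. The general translations of LTL have the same bound [Sickert et al., 2016; Esparza et al., 2020], as does the recent route through LTLf+ [Weinhuber et al., 2026b]. Singly exponential GFM automata are known for special formulas, such as $\mathsf{GF}\varphi$ with $\varphi$ co-safety [Weinhuber et al., 2026a].

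Two exponentials are unavoidable, but the known lower bounds depend on the alphabet. For translating LTL to deterministic automata, Kupferman and Rosenberg [2010] prove $2^{2^{\Omega(n)}}$ with an alphabet that grows with $n$. Over a fixed alphabet they obtain $2^{2^{\Omega(n/\log n)}}$. To our knowledge, no upper bound with a sublinear top exponent was known in that case for LTLf+, LTLf or LTL.

In this paper, we show that the logarithm belongs in the upper bound too. For formulas with at most $n$ syntax-tree nodes over $1\le a\le n$ propositions, put
$$\lambda=\frac{n\log(a+1)}{\log n}.$$
We construct GFM automata for LTLf+ with $2^{2^{O(\lambda)}}$ states, and compute optimal strategies for an MDP $\mathcal M$ in time $2^{2^{O(\lambda)}}\mathrm{poly}(|\mathcal M|)$ (Theorems 3 and 4). The top exponent is sublinear whenever $a=n^{o(1)}$. The bounds on automaton size and strategy memory are tight for all $1\le a\le n$, up to the constant in the top exponent (Theorem 5). We obtain the same bounds for deterministic parity automata for LTL (Theorem 6), which closes the fixed-alphabet gap above.

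The reason for the improvement is that the second exponential comes from *branching* in the formula. Along one branch of the syntax tree, the effect of an arbitrarily long word has a description of polynomial size. Over a fixed alphabet, only $O(n/\log n)$ branches remain once the few distinct small subformulas are set aside.

Our analysis has several precedents. Kuhtz and Finkbeiner [2012] use the fact that a branch of an LTL formula unrolls into a monotone planar circuit, in order to parallelise path checking. Beynon and Buckle [1987] show that functions computable by monotone planar circuits have such circuits of polynomial size. Together these suggest our Lemma 2, which we prove directly in a form that tracks all intermediate values. We extend it to trees by heavy-path decomposition [Sleator and Tarjan, 1983]. Sharing small subtrees is a familiar device in tree compression [Ganardi et al., 2017].

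## 2 Preliminaries

Let $\mathsf{AP}$ be a set of $a$ propositions and $\Sigma=2^{\mathsf{AP}}$. A *trace* is a non-empty finite or infinite word over $\Sigma$. Throughout, $n\ge2$, $1\le a\le n$, and $\lambda$ is as above. Logarithms are binary unless a base is shown. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

### 2.1 LTLf+ over Infinite Traces

LTLf and LTL formulas are built from propositions with $\neg,\wedge,\vee,\mathsf X,\mathsf U,\mathsf F,\mathsf G$. They have their usual semantics on finite and infinite traces respectively, with $\mathsf X$ the strong next. We also allow the Boolean constants, the weak next $\mathsf N$, and the dual $\mathsf R$ of $\mathsf U$. LTLf+ formulas are given by
$$\Psi::=\forall\phi\mid\exists\phi\mid\forall\exists\phi\mid\exists\forall\phi\mid\Psi\vee\Psi\mid\Psi\wedge\Psi\mid\neg\Psi ,$$
where the *components* $\phi$ are LTLf formulas. The four quantifiers require $\phi$ to hold on all, some, infinitely many, and all but finitely many non-empty prefixes of an infinite trace. We write $[\Psi]$ for the set of traces satisfying $\Psi$.

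The *length* of a formula is the number of nodes of its syntax tree. Up to a constant factor, this is the operator count used by De Giacomo et al. [2025]. As in their syntax, $\to$ and $\leftrightarrow$ are not primitive, so they are expanded before length is measured. For upper bounds we use negation normal form with literals as leaves. This does not increase the number of nodes.

An occurrence of a temporal operator is *innermost* if its arguments are propositional.

### 2.2 Markov Decision Processes

An MDP $\mathcal M=(S,\mathrm{Act},\mathsf P,s_0,L)$ has finitely many states and actions, rational transition probabilities, and a labelling $L:S\to\Sigma$. A strategy maps finite paths to distributions over available actions. It is *optimal* for an objective if it maximises the probability that the trace satisfies it. A strategy has *$N$ memory states* if it chooses its action and next memory state, possibly at random, from the current MDP state and a memory state taken from a set of size $N$.

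We use the following facts [Baier and Katoen, 2008].

- Under every strategy, the state-action pairs seen infinitely often almost surely form an end-component (EC), that is, a strongly connected sub-MDP.
- Playing the actions of an EC uniformly at random stays in it and almost surely visits all its states infinitely often.
- Reachability and Büchi objectives have optimal positional strategies, computable in polynomial time.

### 2.3 Automata

A Büchi automaton is *limit-deterministic* (an LDBA) if it is deterministic from every accepting state onwards. A deterministic parity automaton (DPA) accepts when the largest priority seen infinitely often is odd.

A *generalised Rabin* condition consists of clauses $(B_c;G_{c,1},\dots,G_{c,r})$ of state sets, with $1\le c\le h$ and $r\ge1$. A run satisfies it if, for some $c$, it visits $B_c$ finitely often and every $G_{c,i}$ infinitely often.

## 3 The Automata-Based Approach to MDP Synthesis

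In the product $\mathcal M\times\mathcal A$ with a Büchi automaton $\mathcal A$, the strategy chooses both the action and the transition of $\mathcal A$ on the current label. Let $\mathsf{Psyn}(\mathcal M,\mathcal A)$ be the maximal probability of acceptance in the product. Let $\mathsf{Psem}(\mathcal M,\mathcal A)$ be the maximal probability of producing a trace in $\mathcal L(\mathcal A)$. Always $\mathsf{Psyn}\le\mathsf{Psem}$, and $\mathcal A$ is *GFM* if equality holds for all $\mathcal M$.

We recall a standard construction of GFM automata (cf. [Hahn et al., 2020]).

**Lemma 1.** *A deterministic generalised Rabin automaton $\mathcal D$ with $N$ states and parameters $h,r$ has an equivalent GFM LDBA with $N(1+hr)+1$ states, constructible in polynomial time.*

*Proof.* Keep a non-accepting copy of $\mathcal D$, and add a rejecting sink and states $(q,c,i)$. A transition to $q'$ in the first copy may instead jump to any $(q',c,1)$. From $(q,c,i)$, go to the sink if $q\in B_c$. Otherwise follow $\mathcal D$, advancing $i$ cyclically if $q\in G_{c,i}$. The accepting states are the $(q,c,r)$ with $q\in G_{c,r}$. The result is an LDBA with the same language.

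In $\mathcal M\times\mathcal D$, let $X$ be the union of the ECs that satisfy some clause. Then $\mathsf{Psem}$ is at most the maximal probability of reaching $X$. In the product with the LDBA, reach $X$ with that probability, jump to the clause of an EC just reached, and play the actions of this EC uniformly. From then on, acceptance is almost sure. Hence $\mathsf{Psyn}\ge\mathsf{Psem}$. ∎

It remains to find small deterministic automata.

## 4 LTLf+ to Smaller GFM Büchi Automata

We first study a machine that models the backward evaluation of a formula. We then bound the DFAs of the components and combine them.

### 4.1 Register Programs on Trees

Let $T$ be a rooted tree in which every node has at most two children. Each node is a one-bit *register*. An *instruction* replaces one register by a monotone Boolean function, possibly constant, of that register and its children. A *program* is a finite sequence of instructions. For initial contents $x\in\{0,1\}^T$, let $r_v^t(x)$ be the content of $v$ after $t$ instructions.

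In our circuits, a gate computes any Boolean function of at most three wires. Inputs and constants are free. A multiplexer with $j$ address bits thus needs $2^j-1$ gates.

**Paths.** The function held by a register can change arbitrarily often. We show that it changes rarely if we ignore the times when it is constant.

**Lemma 2.** *Consider a program on a path with registers $1,\dots,m$, numbered from the leaf. There are functions $s^t_j$, called shadows, such that:*

1. *each $r_j^t$ is one of the functions $0$, $1$, $s_j^t$;*
2. *the tuple $s^t=(s_1^t,\dots,s_m^t)$ changes at most $m(m-1)$ times;*
3. *one circuit with at most $m(m-1)$ gates computes all the $s_j^t$.*

*Proof.* Let $s_j^t$ be the last non-constant function among $r_j^0,\dots,r_j^t$. It exists because $r_j^0(x)=x_j$. This gives (1).

The shadow of the leaf never changes. Suppose an instruction changes $s_j$, with $j\ge2$. By (1), the new shadow is a non-constant monotone function of the old $s_j$ and $s_{j-1}$. It is therefore
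$$s_j\wedge s_{j-1},\qquad s_j\vee s_{j-1},\qquad\text{or}\qquad s_{j-1}.$$
Each change costs at most one gate, so (3) follows from (2).

For (2), order functions pointwise. Give an index $j\ge2$ an *up mark* if $s_j\not\le s_{j-1}$, and a *down mark* if $s_{j-1}\not\le s_j$. A mark at $j$ is worth $m+1-j$. The total worth is at most $m(m-1)$.

Suppose that replacing $s_j$ by $s_j\wedge s_{j-1}$ changes it. Then $j$ had an up mark and loses it, while its down mark is unaffected. The only other index affected is $j+1$, if it exists. Since $s_j$ decreases, $j+1$ cannot gain a down mark. It may gain an up mark, but that is worth one less than the mark removed. So the total worth decreases.

The case $s_j\vee s_{j-1}$ is dual. Replacing $s_j$ by $s_{j-1}=(s_j\vee s_{j-1})\wedge s_{j-1}$ amounts to one step of each kind. Every change thus decreases the total worth, which proves (2). ∎

**Example 1.** Alternately copy register 1 into register 2 and reset register 2 to $0$. The function in register 2 changes at every step. Its shadow changes once, from $x_2$ to $x_1$.

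**Trees.** In a tree, a register can alternate between functions coming from different branches. We handle this by splitting the inputs into cells. Let $T$ have $\ell$ leaves. A *summary* of a program with $L$ instructions consists of:

- a partition of $\{0,\dots,L\}$ into intervals, called *phases*;
- for each phase $I$, a *key* $\kappa_I:\{0,1\}^T\to\{0,1\}^{\ell-1}$, whose fibres are called *cells*;
- for each phase $I$ and node $v$, a *shadow* $s_{I,v}:\{0,1\}^T\to\{0,1\}$;
- one circuit computing all keys and shadows.

We require the following.

> $(*)$ For every phase $I$, time $t\in I$, node $v$ and cell of $\kappa_I$, the function $r_v^t$ agrees on that cell with one of $0$, $1$, $s_{I,v}$.

Thus, for $t\in I$, the function $r_v^t$ is determined by the $\ell$ bits $(\kappa_I,s_{I,v})$. A multiplexer computes it from them with $2^{\ell-1}-1$ gates. The *size* of a summary is its number of phases plus its number of gates.

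**Theorem 1.** *Every program on a tree with at most $n$ nodes and $\ell$ leaves has a summary of size at most*
$$Z(n,\ell)=16^{\ell}\,n^{4(1+\log\ell)},$$
*whatever the number of instructions.*

*Proof.* We use induction on $\ell$. Starting at the root, repeatedly move to a child with the most leaves below it. This gives a root-to-leaf path $P$. The subtrees $T_1,\dots,T_q$ hanging off $P$ have $\ell_i\le\ell/2$ leaves, and $\sum_i\ell_i=\ell-1$.

The program induces a program on each $T_i$, where instructions outside $T_i$ are treated as identity instructions. Take summaries of these programs by induction. Call the intervals in the common refinement of their phases *rounds*. If $\ell=1$, there are no subtrees and there is one round. Otherwise the number of rounds is at most the total number of inherited phases. So the number of rounds plus the number of inherited gates is at most
$$Y=\begin{cases}1&\text{if }\ell=1,\\ n\,Z(n,\ell/2)&\text{if }\ell\ge2.\end{cases}$$

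We process the rounds in order. For a round $J=[t_0,t_1]$ we do the following.

1. For each $T_i$, take the key and the root shadow of its phase containing $J$. Concatenate them into a function $\kappa_J$ with $\sum_i\ell_i=\ell-1$ bits. This function determines the contents of the roots of all the $T_i$ at all times in $J$.
2. For each value $c$ of $\kappa_J$, substitute those contents into instructions $t_0+1,\dots,t_1$, and treat instructions outside $P$ as identities. Substituting constants preserves monotonicity, so this is a program on the path $P$. Lemma 2 gives it shadows $s^t_{c,v}$ for $t\in J$ and $v\in P$. Their arguments are the contents of $P$ at time $t_0$.
3. Start a new phase at $t_0$, and whenever the shadows for some $c$ change. This splits $J$ into at most $1+2^{\ell-1}n(n-1)\le2^{\ell-1}n^2$ phases.
4. For each such phase $I$, put $\kappa_I=\kappa_J$. Nodes outside $P$ keep their inherited shadows. For $v\in P$, take any $t\in I$ and put
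$$s_{I,v}(x)=s^t_{\kappa_J(x),\,v}\big((r_w^{t_0}(x))_{w\in P}\big).$$

Condition $(*)$ holds outside $P$ because the new cells refine the inherited ones. On the cell $\kappa_J^{-1}(c)$, the registers of $P$ follow the path program for $c$ throughout $J$. So $(*)$ holds on $P$ by Lemma 2(1).

We now count the new gates for $J$. The contents at time $t_0$ are inputs if $t_0=0$. Otherwise we obtain the contents at time $t_0-1$ from the preceding phase and execute one instruction. This takes at most $n(2^{\ell-1}-1)+1\le 2^{\ell-1}n$ gates. The circuits from Lemma 2 take at most $2^{\ell-1}n^2$ gates in total. Step 4 needs one multiplexer per phase and node of $P$, hence at most $4^{\ell-1}n^3$ gates.

Each round therefore contributes at most $4^\ell n^3$ gates and phases together. The size of the summary is at most $4^\ell n^3\,Y\le Z(n,\ell)$. ∎

### 4.2 Construction for LTLf Components

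Let $\phi$ be an LTLf formula of length at most $n$. A *cut* is a set $\Gamma$ of proper subformulas of $\phi$ that is closed under taking subformulas. Its *trunk* $T$ is the tree of syntax-tree nodes whose formulas are not in $\Gamma$. Let $\ell$ be the number of leaves of $T$.

Let $\Gamma^\circ$ consist of the formulas of $\Gamma$ that have top operator $\mathsf U,\mathsf R,\mathsf F$ or $\mathsf G$, or that occur in $\phi$ as the argument of an $\mathsf X$ or $\mathsf N$. The *weight* of the cut is $k=\ell+|\Gamma^\circ|$. Note that $1\le k\le n$, and that a formula in $\Gamma^\circ$ counts once however often it occurs.

**Lemma 3.** *The formula $\phi$ has a cut of weight $O(\lambda)$. If it has at most $b\ge1$ innermost temporal operators, it also has a cut of weight at most $2b$. Both cuts can be found in polynomial time.*

*Proof.* There are at most $D=2a+10$ node labels. A formula is determined by its Polish notation, which is a prefix-free code, so at most $D^s$ formulas have at most $s$ nodes. Take $s=\lfloor\frac12\log_D n\rfloor$, and let $\Gamma$ consist of the proper subformulas with at most $s$ nodes. Then $|\Gamma|\le\sqrt n$.

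Unless the trunk is just the root, its leaves are the roots of disjoint subtrees of $\phi$, each with more than $s$ nodes. Hence
$$k\le\sqrt n+1+\frac{n}{s+1}\le\sqrt n+1+\frac{2n\log D}{\log n}=O(\lambda).$$

For the second claim, let $\Gamma$ consist of the proper propositional subformulas. If $\phi$ is propositional, the weight is $1$. Otherwise the leaves of the trunk are exactly the innermost temporal operators, and each contributes at most one formula to $\Gamma^\circ$. ∎

Fix a cut, and let $V=T\uplus\Gamma$, so that $|V|\le n$. For a trace $w$, let $\mathrm{val}(w)\in\{0,1\}^V$ list the truth values of these formulas on $w$. For a letter $\sigma$, define $y=g_\sigma(x)$ bottom-up by the usual expansion laws:

| $v$ | $y_v$ |
|---|---|
| literal or constant | its value in $\sigma$ |
| $\alpha\wedge\beta$ | $y_\alpha\wedge y_\beta$ |
| $\alpha\vee\beta$ | $y_\alpha\vee y_\beta$ |
| $\mathsf X\alpha$ or $\mathsf N\alpha$ | $x_\alpha$ |
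| $\alpha\,\mathsf U\,\beta$ | $y_\beta\vee(y_\alpha\wedge x_v)$ |
| $\alpha\,\mathsf R\,\beta$ | $y_\beta\wedge(y_\alpha\vee x_v)$ |
| $\mathsf F\alpha$ | $y_\alpha\vee x_v$ |
| $\mathsf G\alpha$ | $y_\alpha\wedge x_v$ |

Put $g_\epsilon=\mathrm{id}$ and $g_{uv}=g_u\circ g_v$. For every finite word $u$ and trace $w$,
$$\mathrm{val}(uw)=g_u(\mathrm{val}(w)).\tag{1}$$
Let $H=\{g_u:u\in\Sigma^*\}$. We bound this monoid by turning words into programs.

**Lemma 4.** *For every $u\in\Sigma^+$ and $\gamma\in\{0,1\}^{\Gamma^\circ}$, there is a program $\pi_{u,\gamma}$ on $T$ with $|T|\,|u|$ instructions such that the following hold for every non-empty suffix $u'$ of $u$ and every $x$ extending $\gamma$.*

1. *The $\Gamma$-part of $g_{u'}(x)$ depends only on $u'$ and $\gamma$.*
2. *The $T$-part of $g_{u'}(x)$ is the result of the first $|T|\,|u'|$ instructions, started from $x|_T$.*

*Proof.* The equations for $\Gamma$ read old values only from $\Gamma^\circ$. This gives (1) by induction on $|u'|$. From $\Gamma$, the equations for $T$ read only new values and old values of $\Gamma^\circ$. Given $u$ and $\gamma$, all of these are known constants.

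Process the letters of $u$ from right to left. For each letter, first update the $\mathsf X$- and $\mathsf N$-nodes of $T$ top-down, so that each reads the old value of its child. Then update the other nodes bottom-up, so that each reads its own old value and the new values of its children. With the constants substituted, each update is an instruction. ∎

For a sufficiently large absolute constant $C$, put
$$K(n,k)=\big\lceil 2^{Ck}\,n^{C\log(2k)}\big\rceil .$$

**Lemma 5.** *For a cut of weight $k$, we have $|H|\le2^{K(n,k)}$.*

*Proof.* Write $Z=Z(n,\ell)$. By Theorem 1 and $(*)$, the input-output map of any program on $T$ has a circuit with at most $Z+n2^{\ell-1}\le2Z$ gates. Since $n\le Z$, such a circuit and its output wires can be described with $O(Z\log Z)$ bits.

By Lemma 4, a map $g_u$ with $u\ne\epsilon$ is determined by one such circuit and $|\Gamma|$ further bits for each $\gamma$. Thus $\log|H|=O(2^kZ\log Z)$. The claim follows from $\ell\le k$. ∎

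The DFA for $\phi$ is built as follows.

1. Compute $H$ by closing $\{\mathrm{id}\}$ under composition with the maps $g_\sigma$, storing maps as tables.
2. Take the states $H\times\{0,1\}$, the initial state $(\mathrm{id},0)$, and the final states $H\times\{1\}$.
3. On letter $\sigma$, move from $(g,z)$ to $(g\circ g_\sigma,z')$, where $z'$ is the root bit of $g(\mathrm{val}(\sigma))$.

**Theorem 2.** *Given a cut of weight $k$, this construction yields a DFA for $\phi$ with at most $2^{K(n,k)+1}$ states, in time $2^{O(K(n,k))}$. In particular, an LTLf formula of length at most $n$ over $a$ propositions can be translated into a DFA with $2^{2^{O(\lambda)}}$ states in time $2^{2^{O(\lambda)}}$.*

*Proof.* By (1), the second component of the state reached on $u\sigma$ is the truth value of $\phi$ on $u\sigma$. The running time is polynomial in $|H|$ and $2^n$, because $|\Sigma|\le2^n$. Lemma 5 now gives the first claim.

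For the first cut of Lemma 3, $\log K(n,k)=O(\lambda+\log^2n)$. This is $O(\lambda)$ because $\lambda\ge n/\log n$. ∎

### 4.3 Prefix Quantifiers and Boolean Combinations

Let $\Psi$ be an LTLf+ formula. We combine the component DFAs by the product construction of Aminof et al. [2025], and then apply Lemma 1.

1. Push negations into the components, and build a DFA for each component by Theorem 2.
2. For $\forall\exists\phi$, require final states infinitely often. For $\exists\forall\phi$, require non-final states finitely often.
3. For $\exists\phi$, add a bit recording that some non-empty prefix was accepted, and require it to be set infinitely often. For $\forall\phi$, add a bit recording that some non-empty prefix was rejected, and require it to be set finitely often.
4. Take the product of these transition systems, and put the Boolean combination of the requirements into disjunctive normal form. Each disjunct is a generalised Rabin clause, after uniting its "finitely often" sets and padding its "infinitely often" sets with the full state set.
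5. Apply Lemma 1.

**Theorem 3.** *For an LTLf+ formula $\Psi$ of length at most $n$ over $1\le a\le n$ propositions, a GFM LDBA for $[\Psi]$ can be constructed with number of states and running time*
$$2^{2^{O(n\log(a+1)/\log n)}}.$$
*For fixed $\mathsf{AP}$, this is $2^{2^{O(n/\log n)}}$. If every component has at most $b\ge1$ innermost temporal operators, the number of states and the running time can also be bounded by $2^{2^{O(b)}n^{O(\log 2b)}}$.*

*Proof.* Steps 2 and 3 restate the semantics of the quantifiers, so the product recognises $[\Psi]$. Lemma 1 turns it into a GFM LDBA.

Suppose all the cuts used have weight at most $k$, and write $K=K(n,k)$. There are at most $n$ components, so the product has at most $(2^{K+2})^n$ states. There are at most $2^n$ clauses, and we can take $r\le n$. The size of the LDBA and the running time are therefore $2^{O(nK)}$.

The first cut of Lemma 3 gives $nK=2^{O(\lambda)}$. The second gives $nK=2^{O(b)}n^{O(\log2b)}$. ∎

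**Example 2.** Consider components of the shape
$$\mathsf G\big(p_1\to p_2\,\mathsf U\,(p_3\wedge\mathsf X\,\mathsf G(p_4\to\mathsf F(\cdots)))\big),$$
in which every binary operator has a propositional argument. They have $b=1$ at any nesting depth. Every LTLf+ formula built from such components thus has a GFM automaton with $2^{\mathrm{poly}(n)}$ states, even with linearly many propositions.

### 4.4 Computing the Strategy

Given $\mathcal M$ and $\Psi$, build the automaton $\mathcal A$ of Theorem 3. Compute an optimal positional strategy for the Büchi objective in $\mathcal M\times\mathcal A$, and play it in $\mathcal M$ with the state of $\mathcal A$ as memory. This strategy satisfies $\Psi$ with probability at least $\mathsf{Psyn}(\mathcal M,\mathcal A)=\mathsf{Psem}(\mathcal M,\mathcal A)$. We obtain the following.

**Theorem 4.** *For an MDP $\mathcal M$ and an LTLf+ formula of length at most $n$ over $1\le a\le n$ propositions, an optimal strategy with $2^{2^{O(\lambda)}}$ memory states can be computed in time $2^{2^{O(\lambda)}}\mathrm{poly}(|\mathcal M|)$. If the number of innermost temporal operators per component is bounded by a constant, time $2^{\mathrm{poly}(n)}\mathrm{poly}(|\mathcal M|)$ suffices.*

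## 5 Optimality of the Construction

The lower bound uses the classical task of deciding whether a query occurs in an earlier list [Chandra et al., 1981; Kupferman and Vardi, 2005]. As in Kupferman and Rosenberg [2010], the entries carry explicit indices. We adapt the encoding to $a$ propositions and let an MDP generate the task.

**Theorem 5.** *For all sufficiently large $n$ and all $1\le a\le n$, there are a formula $\theta$ over $a$ propositions, with $\exists\theta$ of length at most $n$, and an MDP with $O(n)$ states, such that each of the following is $2^{2^{\Omega(\lambda)}}$:*

1. *the number of memory states of any optimal strategy for $\exists\theta$ in this MDP;*
2. *the number of states of any GFM Büchi automaton for $\exists\theta$;*
3. *the number of states of any DFA for the LTLf formula $\theta$, or DPA for the LTL formula $\theta$.*

*Items 1 and 2 also hold for the LTL formula $\theta$ in place of $\exists\theta$.*

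*Proof.* For a parameter $h$, take the $2h+5$ symbols
$$1,\dots,h,\quad 1',\dots,h',\quad \#,\ \mathit{ask},\ \mathit{end},\ \mathit{yes},\ \mathit{no}.$$

*Encoding.* We use $\beta=\max(2,a)$ letters as digits. If $a\ge2$, they are $\{p_1\},\dots,\{p_a\}$. If $a=1$, they are $\emptyset$ and $\{p_1\}$. In both cases, each digit is distinguished from the others by one literal. Give each symbol $\tau$ its own string $c_1\cdots c_d$ of $d=\lceil\log_\beta(2h+5)\rceil$ digits, and encode $\tau$ as
$$\{p_1\}\,\{p_1\}\,\emptyset\;c_1\,\emptyset\;c_2\,\emptyset\cdots c_d\,\emptyset .$$
In a concatenation of codes, $p_1$ holds twice in a row only at the start of a code. Let $l_i$ be the literal for $c_i$. Then
$$\mathrm{at}(\tau)=p_1\wedge\mathsf X\big(p_1\wedge\mathsf{XX}(l_1\wedge\mathsf{XX}(l_2\wedge\cdots\wedge\mathsf{XX}\,l_d))\big)$$
has length $O(d)$ and holds exactly where a code of $\tau$ starts.

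*Formula.* Put
$$\chi=\mathsf F\Big(\mathrm{at}(\#)\wedge\bigwedge_{i=1}^h\big(\mathsf X(\neg\mathrm{at}(\#)\,\mathsf U\,\mathrm{at}(i))\leftrightarrow\mathsf F\,\mathrm{at}(i')\big)\Big),$$
$$\theta=(\mathsf F\,\mathrm{at}(\mathit{yes})\wedge\chi)\vee(\mathsf F\,\mathrm{at}(\mathit{no})\wedge\neg\chi).$$
The biconditionals are not nested, so $\exists\theta$ has length $O(hd)$ after expanding them.

Take $h=\lfloor\varepsilon\lambda\rfloor$ for a small absolute constant $\varepsilon>0$. Since $\lambda\le2n$, we have $2h+5\le n$ for large $n$. Hence $d\le2\log_\beta n\le4n/\lambda$, and so $hd\le4\varepsilon n$. For small enough $\varepsilon$, the length is at most $n$.

*MDP.* The MDP spells out codes, with one chain of states per symbol. It starts with $\#$.

- After $\#$ or an unprimed index, it picks uniformly from $\{1,\dots,h,\#,\mathit{ask}\}$.
- After $\mathit{ask}$ or a primed index, it picks uniformly from $\{1',\dots,h',\mathit{end}\}$.
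- After $\mathit{end}$, the agent chooses $\mathit{yes}$ or $\mathit{no}$. After that code, the MDP stays in a sink labelled $\emptyset$.

There are $O(hd)=O(n)$ states, and $\mathit{end}$ is reached almost surely.

Each $\#$ opens a block, whose unprimed indices form a subset of $\{1,\dots,h\}$. The blocks thus list a non-empty family $\mathcal F$ of subsets. The primed indices form a query set $Q$, and $\chi$ says that $Q\in\mathcal F$. Any prefix that satisfies $\mathsf F\,\mathrm{at}(\mathit{yes})$ or $\mathsf F\,\mathrm{at}(\mathit{no})$ contains the whole list and query. So both $\exists\theta$ and the LTL formula $\theta$ hold exactly when the agent correctly answers whether $Q\in\mathcal F$. The optimal probability is $1$.

*Counting.* Consider an optimal finite-memory strategy. For each of the $2^{2^h}-1$ non-empty families, fix a list for it and a memory state that has positive probability when $\mathit{ask}$ begins after this list. Suppose two families get the same memory state. With positive probability, the query belongs to exactly one of them. The answer has the same distribution in both cases, so the strategy errs with positive probability. This contradiction proves (1).

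A GFM Büchi automaton with $N$ states gives an optimal strategy with $N$ memory states, as in Section 4.4. This proves (2).

Finally, lists for two different families are separated by a continuation that asks such a query and answers $\mathit{yes}$, followed by $\emptyset^\omega$ in the infinite case. A deterministic automaton must therefore reach different states on them. This proves (3). ∎

**Shared subformulas.** It matters that length counts occurrences. For $a=1$, the formulas $\mathrm{at}(\tau)$ have only $O(2^d)=O(h)$ distinct subformulas in total, and so has $\theta$. If size counts distinct subformulas, a linear top exponent is therefore necessary even with one proposition.

**PPLTL+.** The bound $2^{O(n)}$ of De Giacomo et al. [2025] for PPLTL+ admits no similar saving. With $\mathsf Y$ the yesterday operator, the formula
$$\forall\big((\mathsf Y^hp\to p)\wedge(\mathsf Y^h\neg p\to\neg p)\big)$$
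has length $O(h)$ and defines $\{u^\omega:|u|=h\}$ over one proposition. In any Büchi automaton for it, accepting runs on two different such traces are in different states after $h$ letters. Hence $2^h$ states are needed.

## 6 LTL to Deterministic Parity Automata

The translation of LTL to LTLf+ by Weinhuber et al. [2026b] can enlarge the formula exponentially, so we do not derive a bound for LTL from Theorem 3. However, equation (1) also holds on infinite traces, and the monoid $H$ can be used directly.

**Theorem 6.** *An LTL formula of length at most $n$ over $1\le a\le n$ propositions has an equivalent DPA with $2^{2^{O(\lambda)}}$ states and $2^{O(\lambda)}$ priorities, and an equivalent GFM LDBA with $2^{2^{O(\lambda)}}$ states. Both can be constructed in time $2^{2^{O(\lambda)}}$. If the formula has at most $b\ge1$ innermost temporal operators, the numbers of states and the time can also be bounded by $2^{2^{O(b)}n^{O(\log 2b)}}$.*

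The idea is that summaries also limit how often acceptance can alternate along nested loops. The DPA runs one monitor with $|H|^2$ states for each possible alternation. The proof is in the appendix.

## 7 Conclusion

We determined the worst-case size of GFM Büchi automata and optimal strategies for LTLf+, in terms of formula length and number of propositions, up to a constant in the top exponent. Over a fixed alphabet it is $2^{2^{\Theta(n/\log n)}}$. The same holds for DFAs for LTLf and for parity automata for LTL.

The improvement is asymptotic, and we have not optimised the constants. Our lower bounds concern states and memory; they do not bound the time needed to compute the optimal probability alone. Lemma 2 relies on monotonicity, and we leave open whether the saving survives when nested biconditionals count as single operators.

## Appendix

### Proof of Theorem 6

Fix an LTL formula $\phi$ and a cut of weight $k$, and write $K=K(n,k)$. The maps $g_u$ and Lemmas 3–5 depend only on syntax, so they apply unchanged. From now on, $\mathrm{val}$ refers to infinite traces.

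Let $H^+=\{g_u:u\in\Sigma^+\}$, and write composition as juxtaposition. The *rank* of a map is the size of its image.

Alternating chains of loops go back to Wagner [1979] and, in algebraic form, to Carton and Perrin [1997]. Combining one resetting monitor per priority is close to the construction of Bohn and Löding [2023]. The new ingredient is the following bound on chains.

**Lemma 6.** *Let $f_1,\dots,f_h\in H^+$ have strictly decreasing ranks, with $f_{j+1}\in H^+f_j$ for all $j<h$. Then $h\le K$.*

*Proof.* Choose a word $u$ with non-empty suffixes $u_1,\dots,u_h$ of increasing length such that $g_{u_j}=f_j$. Put $t_j=|T|\,|u_j|$. Take a summary of each program $\pi_{u,\gamma}$. The common refinement of their phases has at most $2^kZ(n,\ell)$ intervals.

Fix one interval, and consider the indices $j$ with $t_j$ in it. Partition $\{0,1\}^V$ by the value $\gamma$ on $\Gamma^\circ$, and then by the key of the corresponding summary. This gives at most $2^k$ blocks. By Lemma 4 and $(*)$, on each block $B$, coordinate $v$ of $f_j$ is $0$, $1$, or a function $s_{B,v}$ that does not depend on $j$.

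For blocks $B$ and $B'$, let
$$E_j=\{(x,x')\in B\times B':f_j(x)=f_j(x')\}.$$
This is the solution set of some equations from a fixed pool of at most $9n$ equations. The pool consists of the equations $p(x)=p'(x')$ with $v\in V$, $p\in\{0,1,s_{B,v}\}$ and $p'\in\{0,1,s_{B',v}\}$.

Since $f_{j+1}\in H^+f_j$, the sets $E_j$ increase with $j$. Each strict increase strictly shrinks the set of pool equations that hold throughout $E_j$. So there are at most $9n$ strict increases for each pair of blocks.

A drop in rank forces a strict increase for some pair of blocks. Each interval thus contains at most $9n4^k+1$ of the times $t_j$. Hence $h\le2^kZ(n,\ell)(9n4^k+1)$, which is at most $K$ when the constant $C$ is large enough. ∎

**Lemma 7.** *For $e\in H^+$, the function $\mathrm{val}$ is constant on the set $W_e$ of traces $u_1u_2\cdots$ with $u_i\in\Sigma^+$ and $g_{u_i}=e$ for all $i$.*

*Proof.* For $w=u_1w'$ factorised in this way, $w'\in W_e$ and $\mathrm{val}(w)=e(\mathrm{val}(w'))$. We show by induction on subformulas that each coordinate $v$ of $\mathrm{val}$ is constant on $W_e$.

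Coordinate $v$ of $e(x)$ depends only on the coordinates of the proper subformulas of $v$ and, if the top operator of $v$ is $\mathsf U,\mathsf R,\mathsf F$ or $\mathsf G$, on $x_v$. The former coordinates are constant on $W_e$ by induction. Hence $\mathrm{val}(w)_v=\eta(\mathrm{val}(w')_v)$ for one monotone map $\eta:\{0,1\}\to\{0,1\}$ that does not depend on $w$. If $\eta$ is constant, we are done. Otherwise $\eta$ is the identity.

Suppose $v=\alpha\,\mathsf U\,\beta$. Then $\eta$ is the composition of the maps $z\mapsto\beta_i\vee(\alpha_i\wedge z)$, where $\alpha_i,\beta_i$ are the truth values of $\alpha,\beta$ at the positions $i$ of $u_1$ in $w$. None of these maps is constant, so $\beta$ is false throughout $u_1$. The same applies to every suffix $u_ju_{j+1}\cdots$. Thus $\beta$ never holds, and $v$ is false on $w$.

In the same way, when $\eta$ is the identity, an $\mathsf F$-formula is false on all of $W_e$, and an $\mathsf R$- or $\mathsf G$-formula is true on all of $W_e$. ∎

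A *linked pair* is a pair $(s,e)\in H^+\times H^+$ with $se=s$ and $ee=e$. A trace *has* this pair if it factorises into non-empty words $u_0u_1\cdots$ with $g_{u_0}=s$ and $g_{u_i}=e$ for $i\ge1$. By Ramsey's theorem, every infinite trace has a linked pair. By Lemma 7 and (1), all traces with a given pair agree on $\phi$. We call the pair *accepting* or *rejecting* accordingly.

For linked pairs, write $(t,f)\sqsubseteq(s,e)$ if $e=xfy$ and $t=sx$ for some $x,y\in H$. This relation is reflexive and transitive.

**Lemma 8.** *If $(s_1,e_1)\sqsubseteq\dots\sqsubseteq(s_h,e_h)$ and consecutive pairs differ in acceptance, then $h\le K$.*

*Proof.* Let $(t,f)\sqsubseteq(s,e)$, with witnesses $x,y$. Then $\operatorname{rank}e\le\operatorname{rank}f$. We first show that equal ranks imply equal acceptance.

Put $p=exf$ and $q=fye$. Then $pq=e$, the map $qp$ is idempotent, and $f(qp)=qp=(qp)f$. So the image of $qp$ lies in that of $f$. Moreover, $e=p(qp)q$ gives $\operatorname{rank}qp\ge\operatorname{rank}e=\operatorname{rank}f$, so the two images are equal. An idempotent fixes its image pointwise, and therefore $qp=(qp)f=f$. Also $sp=sxf=tf=t$.

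Choose non-empty words $u,v,v'$ with maps $s,p,q$. The trace $u(vv')^\omega=uv(v'v)^\omega$ has both pairs, so they agree in acceptance.

It follows that the ranks of $e_1,\dots,e_h$ strictly decrease. We now define $f_j\in H^+$ with $\operatorname{rank}f_j=\operatorname{rank}e_j$ and $e_j\in Hf_jH$. Put $f_1=e_1$. Given $f_j$, we have $e_{j+1}\in He_jH\subseteq Hf_jH$. Write $e_{j+1}=xf_jy$, and put $f_{j+1}=e_{j+1}xf_j$. Then $\operatorname{rank}f_{j+1}\le\operatorname{rank}e_{j+1}$ and $f_{j+1}y=e_{j+1}$, which gives both properties. Since $f_{j+1}\in H^+f_j$, Lemma 6 applies. ∎

The *height* of a linked pair $(s,e)$ is the largest $h\ge0$ for which there is a chain
$$(s_1,e_1)\sqsubseteq\dots\sqsubseteq(s_h,e_h)\sqsubseteq(s,e)$$
in which $(s_j,e_j)$ is accepting exactly when $j$ is odd. Height is monotone in $\sqsubseteq$, and it is at most $K$ by Lemma 8. A pair is accepting exactly when its height is odd, since otherwise it could be appended to a longest chain.

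For $1\le j\le K$, *monitor $j$* is the following deterministic transition system.

1. Its states are $H\times H$, and it starts in $(\mathrm{id},\mathrm{id})$.
2. In state $(t,m)$, on letter $\sigma$, it computes $m'=mg_\sigma$.
3. If $m'=xfy$ for some $x,f,y\in H$ such that $(tx,f)$ is a linked pair of height at least $j$, it *fires* and moves to $(tm',\mathrm{id})$. Otherwise it moves to $(t,m')$.

Thus $t$ is the map of the prefix up to the last firing, and $m$ is the map of the word read since.

**Lemma 9.** *On a trace with linked pair $(s,e)$, monitor $j$ fires infinitely often if and only if $(s,e)$ has height at least $j$.*

*Proof.* Let $u_0u_1\cdots$ be a factorisation witnessing the pair.

Suppose the height is at least $j$, but the monitor never fires after some point, so that its first component stays at some $t$. At a later factor boundary, its state is $(t,x)$ with $tx=s$. At the end of the next factor it computes $m'=xe$, and so it fires. This is a contradiction.

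Conversely, suppose it fires infinitely often. Take a segment between two consecutive firings that lies after $u_0$. Let $m'$ be its map, and let $t$ be the map of the preceding prefix. The segment lies within some $u_1\cdots u_r$, whose map is $e$. Hence $e=x'm'y'$ and $t=sx'$ for some $x',y'\in H$.

The firing gives $m'=xfy$ with $(tx,f)$ of height at least $j$. Then $e=(x'x)f(yy')$ and $tx=s(x'x)$, so $(tx,f)\sqsubseteq(s,e)$. By monotonicity, $(s,e)$ has height at least $j$. ∎

To finish the proof of Theorem 6, take the product of the $K$ monitors. Record as the priority of a state the largest index that fired on the last letter, or $0$ if none did. By Lemma 9, the largest priority seen infinitely often is the height of any linked pair of the trace. It is odd exactly when the trace satisfies $\phi$.

This DPA has $K+1$ priorities and at most $(K+1)|H|^{2K}=2^{O(K^2)}$ states. Acceptance of a linked pair can be decided by evaluating $\phi$ on $uv^\omega$, for representatives $u,v$ of length at most $|H|$. Heights are obtained from longest paths in the graph of alternating $\sqsubseteq$-steps, which is acyclic by Lemma 8. The whole construction therefore takes time $2^{O(K^2)}$.

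A parity condition is a generalised Rabin condition with one clause per odd priority, so Lemma 1 gives a GFM LDBA within the same bounds. Finally, the two cuts of Lemma 3 give $K=2^{O(\lambda)}$ and $K=2^{O(b)}n^{O(\log2b)}$ respectively. ∎
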